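# The Gap to the Nonparametric Oracle for Gaussian Predictive Densities under α–divergences with α > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the oracle-optimal tuning of Gaussian predictive densities can be extended beyond conjugate priors. The oracle uses the best Bayes predictive density over all i.i.d. priors, and regret is the per-coordinate logarithmic risk ratio of George, Mukherjee and Yano [7]. At α = 1 this oracle is known to be attainable for bounded means. We show that for every α > 1 the minimax regret is bounded away from zero in all dimensions, provided the means range over an infinite compact set Θ and the variances over a compact subset of (0, ∞). In the homoskedastic model with past variance 1 and future variance $r$, we identify the limiting regret $\mathcal E$ exactly and prove that, as α ↓ 1,

$$\mathcal E=\Big(\frac{e\,\mathrm{cap}(\Theta)^2+o(1)}{k}\Big)^{k},\qquad k=\frac{2r}{\alpha-1},$$

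where cap is logarithmic capacity. A tilted nonparametric maximum likelihood rule attains these asymptotics. In the same model, for $N$-point subsets of a fixed interval and large $N$, the oracle ceases to be attainable at $\alpha-1\sim 2r/N$.

**MSC2020 subject classifications:** Primary 62C25; secondary 62C12, 62C20.

**Keywords:** predictive density, α-divergences, empirical Bayes, compound decisions, minimax regret, logarithmic capacity.

## 1 Introduction

A predictive density estimate (prde) for many Gaussian populations can be improved by pooling information across them. This was shown under Kullback–Leibler (KL) loss by Komaki [12] and George et al. [6], and under other α-divergences by Ghosh et al. [8] and Maruyama et al. [15]. Xu and Zhou [22] chose the amount of shrinkage from the data under KL loss.

George, Mukherjee and Yano [7] took up this choice for heteroskedastic models and all $\alpha\le\alpha_U=1+2\min_i r_i$, where $r_i$ is the ratio of future to past variance. Following Xie et al. [21], they tune the two hyper-parameters of a normal prior by minimizing a risk estimate. They compare the result with the best normal prior through a logarithmic risk ratio, for which they state the rate $n^{-1/2}$.

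In point estimation the restriction to normal priors is unnecessary. Continuing the program of Robbins [20], Jiang and Zhang [10] showed that nonparametric maximum likelihood asymptotically matches the best of all i.i.d. priors when the means are bounded. For compactly supported priors, the optimal empirical Bayes regret has order $n^{-1}(\log n/\log\log n)^2$, by Polyanskiy and Wu [18] and Chen and Wu [3]. These results apply to prediction at α = 1, where the loss of a Bayes prde is quadratic. It is therefore natural to try to enlarge the oracle of [7] to all priors throughout $\alpha\le\alpha_U$.

We prove that this fails as soon as α exceeds 1. If the means range over an infinite compact set and the variances stay in a compact subset of (0, ∞), every prde loses a factor exponential in $n$ at some mean vector (Theorem 4.1). In the homoskedastic model we determine the exponent (Theorem 3.1). As α ↓ 1 it vanishes faster than any power of α − 1, at a rate governed by the logarithmic capacity of the parameter set (Theorem 4.3). For large finite subsets of a fixed interval, Theorems 4.1 and 4.2 locate the value of α at which the exponent becomes positive, to first order. We know of no earlier lower bound showing a non-vanishing regret in this problem.

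For α > 1 the risk is an exponential moment. Universal strategies and phase transitions for such criteria were studied by Merhav [16], and our worst-case ratio is related to the competitive minimax criterion of Feder and Merhav [5]. The closest technical precedent is [3], which controls the regret at α = 1 through a weighted Bernstein inequality with constant $(2M+1)\sqrt{j+1}$, for degree $j$ and support $[-M,M]$. Here the leading constant determines the exponent. We therefore sharpen their inequality to $\sqrt j$ plus a logarithmic term, and replace their approximation error by one governed by the Chebyshev numbers of Θ. Other borrowed ideas are credited where they are used.

## 2 Predictive Set-up

**Predictive Sequence Model.** We observe $X_i\sim N(\theta_i,\sigma_i^2)$ and predict $Y_i\sim N(\theta_i,r_i\sigma_i^2)$, for $i=1,\dots,n$. All variables are independent and the variances are known. Each $\theta_i$ lies in a known nonempty compact set $\Theta\subset\mathbb R$. We write $\phi_v$ for the $N(0,v)$ density, and $\phi=\phi_1$. A prde is any measurable conditional density $\hat p(\boldsymbol y|\boldsymbol x)$.

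**Loss Function.** Throughout, α > 1 and $\beta=(\alpha-1)/2$. The α-divergence risk is $R_{n,\alpha}=(Z_n-1)/\{\beta(1+\beta)\}$, where

$$Z_n(\boldsymbol\theta,\hat p)=\iint p(\boldsymbol x|\boldsymbol\theta)\,p(\boldsymbol y|\boldsymbol\theta)^{-\beta}\,\hat p(\boldsymbol y|\boldsymbol x)^{1+\beta}\,d\boldsymbol y\,d\boldsymbol x .$$

Thus $Z_n$ is the quantity $1-c_\alpha R_{n,\alpha}$ of [7]. Pearson's χ² loss is the case α = 3.

**Hierarchical set-up and the Oracle.** If the $\theta_i$ are i.i.d. from $G$, the Bayes prde is [4]

$$\hat p[G](\boldsymbol y|\boldsymbol x)\propto\prod_{i=1}^n\Big\{\int\phi_{\sigma_i^2}(x_i-\theta)\,\phi_{r_i\sigma_i^2}(y_i-\theta)^{-\beta}\,dG(\theta)\Big\}^{-1/\beta}.$$

Let $\mathcal S^+$ consist of these prdes, over all $G$ on $\mathbb R$ for which they are defined. Normal $G$ give the shrinkage prdes of [7]. The regret and the minimax regret are

$$\rho_n(\hat p)=\sup_{\boldsymbol\theta\in\Theta^n}\frac1n\log\frac{Z_n(\boldsymbol\theta,\hat p)}{\inf_{q\in\mathcal S^+}Z_n(\boldsymbol\theta,q)},\qquad \rho_n^*=\inf_{\hat p}\rho_n(\hat p).$$

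The last infimum is over all prdes. For a tuned prde, $Z_n$ includes the randomness of the tuning, as in the definition of the ratio in [7]. The proof in [7, Section 7.6] bounds a different quantity, the fixed-prior risk evaluated at the estimated hyper-parameters. We do not use that result.

**Reduction to one variable.** Dividing coordinate $i$ by $\sigma_i$ leaves risks unchanged and gives variances $1$ and $r=r_i$. In these units put $\gamma=\beta/r$, $u=x-\gamma y$ and $\kappa(x,y)=\phi(x)\phi_r(y)^{-\beta}$. Completing the square, as in [15], gives

$$\phi(x-\theta)\,\phi_r(y-\theta)^{-\beta}=\kappa(x,y)\,e^{\theta u-(1-\gamma)\theta^2/2}. \tag{2.1}$$

A finite measure $G$ on Θ therefore enters coordinate $i$ only through

$$\psi_{G,i}(u)=\log\int \exp\{\theta u/\sigma_i-(1-\gamma_i)\theta^2/(2\sigma_i^2)\}\,dG(\theta).$$

For any Lipschitz function ψ define

$$N_\psi(x)=\int\phi_r(y)e^{-\psi(x-\gamma y)/\beta}dy,\qquad \Phi(\psi)=\log\int\phi(x)N_\psi(x)^{-\beta}dx,$$

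$$q_\psi(y|x)=\frac{\phi_r(y)e^{-\psi(x-\gamma y)/\beta}}{N_\psi(x)},\qquad m_\psi(x)=e^{-\Phi(\psi)}\phi(x)N_\psi(x)^{-\beta}.$$

Adding a constant to ψ adds it to Φ and leaves $q_\psi$ and $m_\psi$ unchanged. Write $\Phi_i,\kappa_i$ for the versions with $r=r_i$, and set

$$B(\psi_1,\dots,\psi_n;\hat p)=\iint\prod_i\kappa_i(x_i,y_i)e^{\psi_i(u_i)}\;\hat p(\boldsymbol y|\boldsymbol x)^{1+\beta}\,d\boldsymbol y\,d\boldsymbol x .$$

When $\psi_i=\psi_{G,i}$, this equals $\int Z_n(\boldsymbol\theta,\hat p)\,dG^{\otimes n}$. We write $B(\psi;\hat p)$ when all $\psi_i$ equal ψ. The next two lemmas are proved in Section 7.1.

**Lemma 2.1.** *For Lipschitz $\psi_1,\dots,\psi_n$ and any prde, $B(\psi_1,\dots,\psi_n;\hat p)\ge\exp\sum_i\Phi_i(\psi_i)$. Equality holds for $\hat p=\prod_iq_{\psi_i}$.*

**Lemma 2.2.** *For finitely many nonzero finite measures $G_a$ on Θ and probability weights $w_a$,*

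$$\rho_n^*\ge\frac1n\sum_{i=1}^n\Big\{\Phi_i\Big(\sum_aw_a\psi_{G_a,i}\Big)-\sum_aw_a\Phi_i(\psi_{G_a,i})\Big\}.$$

## 3 The Limiting Regret and Prior Calibration

By the *homoskedastic model* we mean $\sigma_i=1$ and $r_i=r$ for all $i$. In this model the functions $\psi_G$ form the set $\mathcal L$ of log-Laplace transforms of nonzero finite measures on Θ. Lemma 2.2 says that any failure of convexity of Φ forces regret. Define the largest such failure,

$$\mathcal E=\mathcal E(\alpha,r,\Theta)=\sup\Big\{\Phi\Big(\sum_aw_a\psi_a\Big)-\sum_aw_a\Phi(\psi_a)\Big\}, \tag{3.1}$$

over finite families $\psi_a\in\mathcal L$ and probability weights $w_a$. The following result, proved in Section 7.3, shows that this is the only obstruction.

**Theorem 3.1.** *In the homoskedastic model, for every α > 1, compact Θ and $n\ge2$,*

$$\mathcal E\le\rho_n^*\le\mathcal E+Cn^{-1/2},$$

*where $C$ depends only on α, $r$ and Θ.*

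So an $n^{-1/2}$ guarantee against $\mathcal S^+$ is possible exactly when $\mathcal E=0$. Otherwise the regret does not even tend to zero.

To bound $\mathcal E$ from above, we analyse an explicit tuning rule. The density $m_\psi$ describes the observations that dominate the Bayes risk, and it generally differs from the usual marginal density. We calibrate the prior by maximizing this *tilted likelihood*:

$$\hat\psi\in\operatorname*{arg\,max}_{\psi\in\mathcal L}\sum_{i=1}^n\log m_\psi(X_i),\qquad \hat p_{\mathsf T}(\boldsymbol y|\boldsymbol X)=\prod_{i=1}^nq_{\hat\psi}(y_i|X_i). \tag{3.2}$$

The probability measures on Θ form a compact set, so a maximizer exists and can be chosen as a measurable function of the order statistics. Formally, α = 1 gives the nonparametric maximum likelihood rule of [10], with support restricted to Θ.

## 4 Theory Results

We first show that the gap is positive. The proof is in Section 7.4. In the homoskedastic model, put

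$$k=1/\gamma=2r/(\alpha-1).$$

**Theorem 4.1.** *Let α > 1.*

*(i) Let Θ be infinite and compact, and let $D\subset(0,\infty)^2$ be compact. There is $c=c(\alpha,\Theta,D)>0$ such that $\rho_n^*\ge c$ for every $n$ and every design with all $(\sigma_i,r_i)\in D$.*

*(ii) In the homoskedastic model, suppose that Θ has at least $j+1$ points and that $(1+\beta^2/r)^j>1+\beta$. Then $\mathcal E>0$. In particular, $\mathcal E>0$ whenever $|\Theta|>k+1$.*

The proof needs only an oracle that chooses between two fixed priors. For α < 1 such an oracle is easy to match: the loss decreases as $\hat p$ increases, so one can average the two prdes.

The upper bound involves the Chebyshev numbers

$$t_j(\Theta)=\min\Big\{\max_{\theta\in\Theta}|T(\theta)|:\ T\text{ is a monic polynomial of degree }j\Big\}.$$

They vanish when $j\ge|\Theta|$. By the Fekete–Szegő theorem [19, Section 5.5], $t_j(\Theta)^{1/j}$ converges to the logarithmic capacity $\mathrm{cap}(\Theta)$.

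**Theorem 4.2.** *For all $M,r>0$ there are $k_0$ and $C$ such that, in the homoskedastic model, for all compact $\Theta\subset[-M,M]$, $k\ge k_0$ and $n\ge2$,*

$$\rho_n(\hat p_{\mathsf T})\le\frac{t_d(\Theta)^2}{d!}+\frac{C\log^3(nk)}{n},\qquad d=\lfloor k-k^{9/10}\rfloor .$$

*Hence $\mathcal E\le t_d(\Theta)^2/d!$, and $\mathcal E=0$ if $|\Theta|\le k-k^{9/10}$.*

This is proved in Section 7.6. Together with Theorem 4.1(ii), it shows that for large $k$ the oracle can be matched with up to $(1-o(1))k$ possible values of the means, and cannot be matched with more than $k+1$.

The next two results give the size of the gap. They are proved in Section 7.7.

**Theorem 4.3.** *In the homoskedastic model, for fixed $r$ and fixed compact Θ,*

$$\lim_{\alpha\downarrow1}\;k\,\mathcal E^{1/k}=e\,\mathrm{cap}(\Theta)^2 .$$

*The same limit holds with $\limsup_n\rho_n(\hat p_{\mathsf T})$ in place of $\mathcal E$.*

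**Corollary 4.4.** *In the homoskedastic model, let $\mathrm{cap}(\Theta)>0$ and $0<a\le1$. If $\alpha_n-1\sim(2r/a)\log\log n/\log n$, then $\rho_n^*=n^{-a+o(1)}$, and $\hat p_{\mathsf T}$ attains this rate.*

## 5 Examples

All the examples are homoskedastic.

**Pearson's χ² loss.** Take α = 3 and $r=2$, so that $\alpha<\alpha_U=5$. Since $(3/2)^2>2$, Theorem 4.1(ii) applies with $j=2$. Three possible values of the means already make the oracle unattainable. For $j=1$, the condition of that theorem is exactly $\alpha>\alpha_U$.

**Bounded means.** An interval of length $L$ has capacity $L/4$. Thus, as α ↓ 1,

$$\mathcal E=\Big\{\frac{(e+o(1))\,L^2(\alpha-1)}{32\,r}\Big\}^{2r/(\alpha-1)} .$$

By Corollary 4.4, the minimax regret crosses the rate $n^{-1/2}$ of [7] at $\alpha-1\sim4r\log\log n/\log n$.

**Countable parameter sets.** The set $\{0,1,\frac12,\frac13,\dots\}$ has capacity zero. Its gap is positive for every α > 1, but is eventually smaller than $(c/k)^k$ for every $c>0$.

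## 6 Discussion and Future Work

For bounded means, the nonparametric oracle is attainable at α = 1 and at no larger α, unless Θ is finite. The proofs show why. Perturb a point-mass prior in a direction that first affects its $j$th moment. For large $k$, the resulting penalty for mispredicting the future is about $j/k$ times the information that the past carries about the perturbation. Perturbations with $j>k$ therefore force regret, and the capacity of Θ controls how large they can be.

Our lower bounds use non-normal priors, so they make no claim about the conjugate oracle of [7]. Our upper bounds are for the homoskedastic model, and the exact gap under heteroskedasticity remains open. It would also be useful to treat unbounded means, to find the exact threshold for a given finite Θ, and to compute (3.2) efficiently.

## 7 Proofs

### 7.1 Preliminaries and Proofs of Lemmas 2.1 and 2.2

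The definitions give

$$\kappa(x,y)e^{\psi(u)}=e^{\Phi(\psi)}\,m_\psi(x)\,q_\psi(y|x)^{-\beta}. \tag{7.1}$$

By Jensen's inequality, $\int\hat p^{1+\beta}q^{-\beta}\ge1$ for densities $\hat p$ and $q$, with equality when they coincide. This proves Lemma 2.1.

For Lemma 2.2, let $\rho=\rho_n(\hat p)$. Then $Z_n(\boldsymbol\theta,\hat p)\le e^{n\rho}Z_n(\boldsymbol\theta,\hat p[G_a])$ on $\Theta^n$. Integrating against $G_a^{\otimes n}$ gives

$$B(\psi_{G_a,1},\dots,\psi_{G_a,n};\hat p)\le\exp\Big\{n\rho+\sum_i\Phi_i(\psi_{G_a,i})\Big\}.$$

By Hölder's inequality, $\log B$ is convex in $(\psi_1,\dots,\psi_n)$. Average the logarithms with weights $w_a$, and apply Lemma 2.1 to the averaged functions. ∎

From now on the model is homoskedastic unless stated otherwise, and $\Theta\subset[-M,M]$ with $M\ge1$. Positive constants $c,C$ may change from line to line. They depend only on $M$, $r$ and an upper bound for β. We write $\mathbb E_\psi$ for expectation when $(X,Y)$ has density $m_\psi(x)q_\psi(y|x)$, and put $U=X-\gamma Y$. Functions of $u$ inside expectations are evaluated at $U$.

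If ψ is $5M$-Lipschitz, then $|\psi(x-\gamma y)-\psi(x)|/\beta\le5M|y|/r$. Hence $N_\psi(x)e^{\psi(x)/\beta}\in[c,C]$, and

$$\Big|\log\frac{q_\psi(y|x)}{\phi_r(y)}\Big|\le C(1+|y|),\quad\Big|\log\frac{m_\psi(x)}{\phi(x)}\Big|\le C(1+|x|),\quad|\Phi(\psi)-\psi(0)|\le C. \tag{7.2}$$

These bounds justify the differentiations under the integral sign below. Along a path $\psi_t$ with velocity $g=\partial_t\psi_t$,

$$\partial_t\log N^{-\beta}=\mathbb E[g|X=x],\qquad\partial_t\log q=-\frac{g(u)-\mathbb E[g|X=x]}{\beta},\qquad\partial_t\Phi=\mathbb Eg. \tag{7.3}$$

Let $\mathcal L_0=\{\psi\in\mathcal L:\Phi(\psi)=0\}$. Let $\mathcal K$ be its closed convex hull in the norm $\|f\|_*=\sup_ue^{-|u|}|f(u)|$. Members of $\mathcal K$ are convex and $M$-Lipschitz, with $|\psi(0)|\le C$. Thus $\mathcal K$ is compact, Φ is continuous on it, and $\mathcal E=\max_{\mathcal K}\Phi\ge0$.

Finally, $h_l$ denotes the orthonormal Hermite polynomials of $L^2(\phi)$, so that

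$$e^{\theta u-\theta^2/2}=\sum_{l\ge0}\theta^lh_l(u)/\sqrt{l!},\qquad h_l'=\sqrt l\,h_{l-1}. \tag{7.4}$$

### 7.2 Two Lemmas for the Upper Bounds

The first lemma passes from fixed means to i.i.d. means. It is an elementary version of the bounds for permanents of low nonnegative rank in [1]. See [13] for related comparisons in compound decisions.

Call $\hat p$ *symmetric* if it is unchanged when one permutation is applied to both $\boldsymbol x$ and $\boldsymbol y$. Put $e_n(u)=\log(1+n^{-2}e^{4M|u|})$.

**Lemma 7.1.** *For symmetric $\hat p$ and $n\ge2$,*

$$n\rho_n(\hat p)\le C\log^2n+\sup_{\psi\in\mathcal L_0}\log B(\psi+e_n;\hat p).$$

*Proof.* Fix $\boldsymbol\theta$ and a competitor $\prod_iq(y_i|x_i)$ with finite risk. Put

$$b_j=e^{-(1-\gamma)\theta_j^2/2}/Z_1(\theta_j,q),\qquad L(u)=n^{-1}\sum_jb_je^{\theta_ju}.$$

In dimension one, $B(\log L;q)=1$. Lemma 2.1 gives $\Phi(\log L)\le0$, so $\log L$ lies below a member of $\mathcal L_0$. By (2.1) and symmetry, it suffices to prove

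$$\frac1{n!}\sum_\pi\prod_ib_{\pi(i)}e^{\theta_{\pi(i)}u_i}\le e^{C\log^2n}\prod_iL(u_i)e^{e_n(u_i)}, \tag{7.5}$$

where π runs over permutations.

For labels $a=(\pm,l)$ with $l\ge0$, set

$$A_a(j)=b_j(M\pm\theta_j)^l,\qquad V_a(u)=\mathbf 1\{\operatorname{sign}u=\pm\}\,e^{-M|u|}|u|^l/l!,$$

with $\operatorname{sign}0=+$. These are nonnegative, and $b_je^{\theta_ju}=\sum_aA_a(j)V_a(u)$. Let $\bar A_a=n^{-1}\sum_jA_a(j)$.

Fix labels $a_1,\dots,a_n$, taking ν distinct values with counts $n_a$. Let $S=\frac1{n!}\sum_\pi\prod_iA_{a_i}(\pi(i))$. We claim that

$$S\le(n+1)^\nu\prod_i\bar A_{a_i}.$$

We may assume all $\bar A_{a_i}>0$. For the labels that occur, put $w_a=n_a/(n\bar A_a)$. Expanding the product below and using the arithmetic–geometric mean inequality gives

$$\frac{n!}{\prod_an_a!}\,S\prod_aw_a^{n_a}\le\prod_j\sum_aw_aA_a(j)\le1 .$$

Also $\frac{n!}{\prod n_a!}\prod(n_a/n)^{n_a}\ge(n+1)^{-\nu}$, because $(n_a)$ is the mode of this multinomial law. The claim follows.

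Let $l_0=\lceil3\log n\rceil$. Then ν is at most $2l_0$ plus the number of $i$ whose label has $l\ge l_0$. Multiply the claim by $\prod_iV_{a_i}(u_i)$ and sum over labels. The left side of (7.5) is at most

$$(n+1)^{2l_0}\prod_i\Big\{L(u_i)+n\sum_{a:\,l\ge l_0}\bar A_aV_a(u_i)\Big\}.$$

For $0\le z\le2M|u|$ we have $\sum_{l\ge l_0}z^l/l!\le e^{-l_0+ez}\le n^{-3}e^ze^{4M|u|}$. So the inner sum is at most $n^{-3}L(u_i)e^{4M|u_i|}$, which proves (7.5). ∎

**Lemma 7.2.** *Let $\mathcal K'\subset\mathcal K$ and $A,I\ge1$. Suppose that $J(x,\chi)\ge0$ satisfies, for all $\chi,\chi'\in\mathcal K'$,*

$$\int J(x,\chi)\,dx\le I,\qquad|J(x,\chi)-J(x,\chi')|\le A\|\chi-\chi'\|_*\,\phi(x)e^{C(1+|x|)} .$$

*Then, for $n\ge2$, $\int\sup_{\chi\in\mathcal K'}\prod_iJ(x_i,\chi)\,d\boldsymbol x\le I^ne^{C\log^3(An)}$.*

*Proof.* We use the classical entropy bound for analytic functions. If $|\operatorname{Im}w|<1/M$ and $|\theta|\le M$, then $\operatorname{Re}e^{\theta w}\ge|e^{\theta w}|/2$. Hence members of $\mathcal L_0$, and their convex combinations, are holomorphic on this strip with derivative bounded by $2M$.

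Let $\epsilon=1/(An)$. The region $|u|>C\log(1/\epsilon)$ contributes at most ε to $\|\cdot\|_*$-distances in $\mathcal K$. Split the remaining region into $O(\log(1/\epsilon))$ intervals of length $1/M$. On each interval, accuracy ε needs $O(\log(1/\epsilon))$ Taylor coefficients, each with $O(\log(1/\epsilon))$ bits.

So $\mathcal K'$ is a union of at most $e^{C\log^3(1/\epsilon)}$ cells of diameter at most ε. On each cell $\int\sup_\chi J\,dx\le I+C/n$. Raise this to the power $n$ and sum over the cells. ∎

### 7.3 Proof of Theorem 3.1

The lower bound is Lemma 2.2. For the upper bound, let $S(\boldsymbol u)=\max_{\psi\in\mathcal K}\sum_i(\psi+e_n)(u_i)$ and define the symmetric prde

$$\hat p(\boldsymbol y|\boldsymbol x)=\mathcal N(\boldsymbol x)^{-1}e^{-S(\boldsymbol u)/\beta}\prod_i\phi_r(y_i),$$

where $\mathcal N$ is the normalizing constant. Bounding $\sum_i(\psi+e_n)(u_i)$ by $S$ gives, for all $\psi\in\mathcal L_0$,

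$$B(\psi+e_n;\hat p)\le\int\mathcal N(\boldsymbol x)^{-\beta}\prod_i\phi(x_i)\,d\boldsymbol x. \tag{7.6}$$

Fix $\boldsymbol x$, and let $\psi^*$ minimize $\prod_iN_{\psi+e_n}(x_i)$ over $\mathcal K$. Let $\mathbb E^*$ refer to independent $Y_i\sim q_{\psi^*+e_n}(\cdot|x_i)$, with $U_i=x_i-\gamma Y_i$. Convexity of $\mathcal K$ and (7.3) give $\sum_i\mathbb E^*(\psi-\psi^*)(U_i)\le0$ for all $\psi\in\mathcal K$. By Jensen's inequality,

$$-\beta\log\frac{\mathcal N(\boldsymbol x)}{\prod_iN_{\psi^*+e_n}(x_i)}\le\mathbb E^*\max_{\psi}\sum_i(\psi-\psi^*)(U_i)\le\mathbb E^*\max_{\psi}\sum_i\{\psi(U_i)-\mathbb E^*\psi(U_i)\}.$$

Write $\psi(U_i)-\psi(x_i)=-\gamma Y_i\int_0^1\psi'(x_i-t\gamma Y_i)\,dt$. By symmetrization with random signs $\varepsilon_i$, the last expectation is at most

$$2\gamma\int_0^1\mathbb E\max_\psi\Big|\sum_i\varepsilon_iY_i\,\psi'(x_i-t\gamma Y_i)\Big|\,dt .$$

Given $t$ and $\boldsymbol Y$, order the points $x_i-t\gamma Y_i$; a similar ordering is used in [7, 21]. Since ψ′ is monotone and bounded by $M$, summation by parts bounds the maximum by $3M$ times the largest absolute partial sum of the $\varepsilon_iY_i$. Doob's inequality and (7.2) then bound the display by $C\sqrt n$, uniformly in $\boldsymbol x$.

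Therefore the integrand in (7.6) is at most $e^{C\sqrt n}\max_{\mathcal K}\prod_iJ(x_i,\psi)$, where $J(x,\psi)=\phi(x)N_{\psi+e_n}(x)^{-\beta}$. By Lemma 2.1, (7.1) and (7.2),

$$\int J\,dx=e^{\Phi(\psi+e_n)}\le e^{\Phi(\psi)}\,\mathbb E_\psi e^{e_n}\le e^{\mathcal E}(1+Cn^{-2}).$$

By (7.2) and (7.3), the Lipschitz condition of Lemma 7.2 holds with $A=1$. Lemmas 7.1 and 7.2 complete the proof. ∎

Since $\mathcal E=\lim_n\rho_n^*$, it is unchanged when Θ is translated.

### 7.4 Proof of Theorem 4.1

We perturb a point mass by a signed measure whose low moments vanish. Such perturbations are standard in lower bounds for Gaussian mixtures; see [3, 18] and the references there.

Translate so that $0\in\Theta$. Let $f_\pm$ be Laplace transforms of finite measures on Θ, and put

$$f=f_+-f_-,\quad\psi_\pm=\log(1+\epsilon f_\pm)\in\mathcal L,\quad g=\psi_+-\psi_-,\quad\psi_t=\psi_-+tg .$$

Differentiating (7.3) gives $\partial_t^2\Phi(\psi_t)=-H_{\psi_t}(g)/\beta$, where

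$$H_\psi(g)=(1+\beta)\,\mathbb E_\psi\mathrm{Var}_\psi(g|X)-\beta\,\mathrm{Var}_\psi(g).$$

Consequently

$$\Delta:=\Phi\Big(\frac{\psi_++\psi_-}2\Big)-\frac{\Phi(\psi_+)+\Phi(\psi_-)}2=\frac1{2\beta}\int_0^1\min(t,1-t)\,H_{\psi_t}(g)\,dt. \tag{7.7}$$

As ε → 0, we have $\psi_t\to0$ and $g/\epsilon\to f$ pointwise, with $|g|/\epsilon\le|f|$. Dominated convergence gives

$$\Delta/\epsilon^2\to H_0(f)/(8\beta). \tag{7.8}$$

Under $\mathbb E_0$ the variables $X$ and $Y$ are independent Gaussians. So $U\sim N(0,v)$ with $v=1+\beta^2/r$, and $\mathbb E_0[h_l(U/\sqrt v)|X]=v^{-l/2}h_l(X)$. If $f(u)=\sum_lc_lh_l(u/\sqrt v)$, it follows that

$$H_0(f)=\sum_{l\ge1}c_l^2\,\{1-(1+\beta)v^{-l}\}. \tag{7.9}$$

**Part (ii).** Let $\lambda=\lambda_+-\lambda_-$ be the signed measure representing the divided difference at $j+1$ points of Θ. It annihilates polynomials of degree below $j$, and $\int\theta^jd\lambda=1$. Take

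$$f_\pm(u)=\int e^{\theta u-v\theta^2/2}d\lambda_\pm(\theta),\qquad\text{so that}\qquad c_l=\frac{v^{l/2}}{\sqrt{l!}}\int\theta^ld\lambda \tag{7.10}$$

by (7.4). If $v^j>1+\beta$, then $H_0(f)>0$, and so $\mathcal E\ge\Delta>0$ for small ε. The last assertion follows from $v^j\ge1+j\beta/k$.

**Part (i).** Here one signed measure must serve all coordinates. Translate so that $0$ is an accumulation point of Θ. Let $P_j(u)$ be the coefficient of $\theta^j$ in

$$e^{\theta u-(1-\gamma)\theta^2/2}=e^{a\theta^2}e^{\theta u-v\theta^2/2},\qquad a=(v-1+\gamma)/2>0.$$

Its nonzero Hermite coefficients have $l\le j$ and $j-l$ even, and satisfy

$$c_l=\frac{a^{(j-l)/2}\,v^{l/2}}{((j-l)/2)!\,\sqrt{l!}},\qquad\frac{c_l}{c_{l+2}}=\frac{2a\sqrt{(l+1)(l+2)}}{v\,(j-l)}\quad(l<j).$$

Choose $l_0$ so that $(1+\beta)v^{-l_0}\le1/2$ throughout $D$. By (7.9),

$$H_0(P_j)\ge\tfrac12\sum_{l\ge l_0}c_l^2-\beta\sum_{l<l_0}c_l^2 .$$

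For $l<l_0$ the ratios $c_l/c_{l+2}$ tend to zero as $j\to\infty$, uniformly on $D$. We can therefore fix $j$ with $\inf_DH_0(P_j)>0$.

Let λ be the divided difference at $j+1$ points of Θ, and let $G_\pm=\delta_0+\epsilon\lambda_\pm$. In a coordinate with parameters $(\sigma,r)$, these measures give $\psi_\pm$ as above, with

$$f_\pm(u)=\int\exp\{\theta u/\sigma-(1-\gamma)\theta^2/(2\sigma^2)\}\,d\lambda_\pm(\theta).$$

A divided difference is an average of $\partial_\theta^j/j!$ over the convex hull of its nodes. Hence, as the nodes tend to $0$, $f\to\sigma^{-j}P_j$ in $L^2(\phi_v)$, uniformly on $D$. Fix nodes for which $\inf_DH_0(f)>0$.

The dominated convergence in (7.8) also holds along any convergent sequence of points of $D$, so it is uniform on $D$. A single ε therefore gives $\inf_D\Delta>0$. Apply Lemma 2.2 to $G_\pm$ with equal weights. ∎

### 7.5 A Reverse Poincaré Inequality

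In this section and the next, $k$ is large, $d=\lfloor k-k^{9/10}\rfloor$ and $\delta=t_d(\Theta)/\sqrt{d!}$. Fix $K\ge1$, and let ω be a positive $C^1$ weight with

$$|\log\omega(0)|\le K,\qquad|(\log\omega)'(u)+u|\le K(1+|u|/k). \tag{7.11}$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\omega$ for the inner product and norm of $L^2(\omega)$. In this section, constants and the meaning of "large $k$" depend only on $K$ and $M$.

The first lemma follows the matrix argument of [3, Lemma 9]. The gain comes from replacing their Frobenius bound by the standard dyadic bound for triangular truncation.

**Lemma 7.3.** *For large $k$ and every polynomial $p$ of degree at most $j\le k$, we have $\|p'\|_\omega\le(\sqrt j+C\log k)\|p\|_\omega$.*

*Proof.* Let $p_l$ be the orthonormal polynomials for ω, with $up_l=a_{l+1}p_{l+1}+b_lp_l+a_lp_{l-1}$ and $a_l>0$. Put $\xi=-(\log\omega)'-u$. Let Λ be the supremum of $\|\xi p\|_\omega/\|p\|_\omega$ over polynomials of degree at most $j$. Integration by parts gives

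$$\langle p',q\rangle+\langle p,q'\rangle=\langle(u+\xi)p,q\rangle. \tag{7.12}$$

Taking $p=q=p_l$ shows that $|b_l|\le\Lambda$ for $l\le j$. Taking $p=p_{l-1}$ and $q=p_l$ gives $l/a_l=a_l+\langle\xi p_{l-1},p_l\rangle$, so $a_l\le\sqrt l+\Lambda$ for $l\le j+1$. Thus $\|up\|_\omega\le(2\sqrt{j+1}+3\Lambda)\|p\|_\omega$. Now (7.11) gives $\Lambda\le K+K(2\sqrt{j+1}+3\Lambda)/k$, so $\Lambda\le2K$ for large $k$.

The matrix entry $\langle p_l',p_i\rangle$ vanishes for $i\ge l$. By (7.12), it equals $\langle(u+\xi)p_l,p_i\rangle$ for $i<l$. The part coming from $u$ is a single superdiagonal, of norm at most $\sqrt j+\Lambda$.

The part coming from ξ is the strict upper triangle of a matrix of norm at most Λ. Repeated halving of the index set writes this triangle as a sum of $\lceil\log_2(j+1)\rceil$ matrices. Each consists of submatrices with disjoint rows and disjoint columns, and so has norm at most Λ. ∎

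Part (b) of the next lemma is related to the comparisons between distances for Gaussian mixtures in [9, 11].

**Lemma 7.4.** *Let $F(u)=\int e^{\theta u-\theta^2/2}d\lambda(\theta)$, where λ is a signed measure on Θ of total variation at most $K$. For large $k$:*

*(a) $\|F'\|_\omega\le(\sqrt d+Ck^{1/6})\|F\|_\omega+\delta/k$;*

*(b) $\int(F^4+F'^4)\,e^{2M|u|}\,\omega\,du\le C\|F\|_\omega^{10/3}$.*

*Proof.* By (7.4), $F=\sum_lc_lh_l$ with $c_l=\int\theta^ld\lambda/\sqrt{l!}$. By (7.11), $W^{-1}\le\omega/\phi\le W$ with $W(u)=e^{C(1+|u|+u^2/k)}$. We use Nelson's hypercontractive inequality [17]: for $p\ge2$,

$$\Big\|\sum_lb_lh_l\Big\|_{L^p(\phi)}^2\le\sum_lb_l^2(p-1)^l. \tag{7.13}$$

**Part (a).** Let $T(\theta)=\prod_{i\le d}(\theta-z_i)$ attain $t_d(\Theta)$. We may take $z_i\in[-M,M]$, since projecting a zero onto this interval does not increase $|T|$ on Θ. For $l>d$, Newton's interpolation formula gives

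$$\theta^l=\sum_{i<d}D_i\prod_{a\le i}(\theta-z_a)+D_d(\theta)\,T(\theta).$$

The divided differences satisfy $|D_i|\le\binom liM^{l-i}$ for $i\le d$ and $\theta\in\Theta$. The coefficient of $\theta^a$ in the sum is therefore at most $\sum_i\binom li\binom iaM^{l-a}\le\binom la(2M)^{l-a}$ in absolute value. Integrate against λ and use $l!/a!\le l^{l-a}$:

$$|c_l|\le\sum_{a<d}|c_a|\frac{(2M\sqrt l)^{l-a}}{(l-a)!}+K\delta\,\frac{(M\sqrt l)^{l-d}}{(l-d)!}.$$

Put $j=d+\lceil k^{2/3}\rceil\le k$ and $A=\|F\|_\phi+K\delta$. For $l>j$ and $a\le d$ we have $l-a\ge l^{2/3}/2$. Each fraction above is then at most $(4eMl^{-1/6})^{l-a}\le4^{-(l-a)}$, with $a=d$ in the last one. Hence

$$|c_l|\le4^{-(l-d)}A\qquad(l>j). \tag{7.14}$$

For $q=1+\sqrt k$, Gaussian integration gives $\|W\|_{L^q(\phi)}\le e^{C\sqrt k}$. Hölder's inequality and (7.13) yield

$$\int\Big(\sum_lb_lh_l\Big)^2W\phi\le e^{C\sqrt k}\sum_lb_l^2\,(1+2/\sqrt k)^l.$$

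Let $Q=\sum_{l>j}c_lh_l$. Apply this bound to $F$, $Q$ and $Q'$, using (7.14) and $(1+2/\sqrt k)^l\le e^{2\sqrt k}2^{(l-j)_+}$. We obtain

$$\int F^2W\phi\le e^{C\sqrt k}A^2,\qquad\|Q\|_\omega+\|Q'\|_\omega\le e^{C\sqrt k}\,2^{-k^{2/3}}A. \tag{7.15}$$

By the Cauchy–Schwarz inequality,

$$\|F\|_\phi^2\le\|F\|_\omega\Big(\int F^2W\phi\Big)^{1/2}. \tag{7.16}$$

Either $A\le2K\delta$ or $A\le2\|F\|_\phi$. In both cases (7.15) and (7.16) give $A\le e^{C\sqrt k}(\|F\|_\omega+\delta)$. Thus

$$\|Q\|_\omega+\|Q'\|_\omega\le k^{-3}(\|F\|_\omega+\delta)$$

for large $k$. Apply Lemma 7.3 to $F-Q$, and note that $\sqrt j\le\sqrt d+Ck^{1/6}$.

**Part (b).** We have $|c_l|\le KM^l/\sqrt{l!}$. By (7.13) and Hölder's inequality for series,

$$\|F\|_{L^8(\phi)}^2+\|F'\|_{L^8(\phi)}^2\le\sum_lc_l^2\,14^l\le\Big(\sum_lc_l^2\Big)^{10/11}\Big(\sum_lc_l^2\,14^{11l}\Big)^{1/11}\le C\|F\|_\phi^{20/11}.$$

Inserting this in (7.16) gives $\|F\|_\phi^{12/11}\le C\|F\|_\omega$. Both $L^8$ norms are therefore at most $C\|F\|_\omega^{5/6}$. The Cauchy–Schwarz inequality and $\|e^{2M|u|}W\|_\phi\le C$ finish the proof. ∎

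### 7.6 Proof of Theorem 4.2

For $\psi\in\mathcal L_0$ and $\chi\in\mathcal K$ define

$$z=\mathbb E_\chi e^{\psi-\chi},\qquad\ell=e^{\psi-\chi}/z,\qquad s_\chi(x)=\mathbb E_\chi[\ell\,|X=x].$$

By (7.2), $c\le z\le C$. The main step is a one-dimensional inequality.

**Lemma 7.5.** *For $k\ge k_0(M,r)$ and all $\psi,\chi\in\mathcal L_0$, we have $z\,\mathbb E_\chi[s_\chi e^{1-s_\chi}]\le1+\delta^2$.*

*Proof.* Drop the subscript χ, and write $\|\cdot\|_p$ for norms under $\mathbb E$. Put

$$g=\ell-1,\quad\varepsilon=\|g\|_2,\quad\zeta=\psi'-\chi',\quad\tilde s=\big(\mathbb E[\ell^{-1/\beta}|X]\big)^{-\beta},\quad\Gamma(s)=1-se^{1-s}.$$

Since $N_\psi^{-\beta}=z\tilde sN_\chi^{-\beta}$ and $\Phi(\psi)=\Phi(\chi)=0$, we have $z\,\mathbb E\tilde s=1$. Also $\mathbb Es=1$. Therefore

$$z\,\mathbb E[se^{1-s}]-1=z\,\{\mathbb E(s-\tilde s)-\mathbb E\,\Gamma(s)\}. \tag{7.17}$$

*Step 1: the law of $U$.* With $x=u+\gamma y$, the density of $(U,Y)$ is

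$$\pi(u,y)=\phi(x)\,\phi_r(y)\,e^{-\chi(u)/\beta}N_\chi(x)^{-1-\beta}.$$

Let $a(x)=\mathbb E[\chi'(U)|X=x]$. Then $|a|\le M$ and $(\log N_\chi)'=-a/\beta$, so

$$\partial_u\log\pi=-u-\gamma y+a(x)+\frac{a(x)-\chi'(u)}\beta,\qquad\partial_y\log\pi=-\Big(\gamma^2+\frac1r\Big)y-\gamma u+\frac{1+\beta}r\,a(x).$$

Since $0\le\chi''\le M^2$, (7.2) gives $|a(x)-\chi'(u)|\le C\gamma(1+|y|)$. Hence $|\partial_u\log\pi+u|\le C(1+|y|)$.

The identity $\mathbb E[Y\partial_y\log\pi\,|\,U]=-1$ gives

$$r^{-1}\mathbb E[Y^2|U]\le1+C(1+\gamma|U|)\,\mathbb E[|Y|\,|\,U].$$

It follows that $\mathbb E[|Y|\,|\,U]\le C(1+\gamma|U|)$. The density $p_U$ of $U$ has logarithmic derivative $\mathbb E[\partial_u\log\pi|U=u]$, and $c\le p_U(0)\le C$ by (7.2). Thus $\omega=p_Ue^{-2\chi}$ satisfies (7.11) with $K=C$.

*Step 2: norm bounds.* Write $g=Fe^{-\chi}$ with $F=e^\psi/z-e^\chi$. This $F$ has the form required in Lemma 7.4, and $\|F\|_\omega=\varepsilon$. Since $g'=(1+g)\zeta$ and $|\zeta|\le2M$,

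$$\max(|g'|,|\zeta|)\le|F'|e^{-\chi}+3M|g|.$$

Apply Lemma 7.4, using $(a+b)^2\le(1+1/k)a^2+(1+k)b^2$ to square part (a). For large $k$,

$$\max(\|g'\|_2^2,\|\zeta\|_2^2)\le\big(k-\tfrac12k^{9/10}\big)\varepsilon^2+\delta^2,\qquad\|g\|_4+\|\zeta\|_4\le C\varepsilon^{5/6}. \tag{7.18}$$

*Step 3: an upper bound for $\mathbb E(s-\tilde s)$.* Since χ is convex, $-\partial_y^2\log q_\chi\ge1/r$. By the Bakry–Émery criterion [2], the conditional law of $Y$ satisfies

$$\mathrm{Var}(f)\le r\,\mathbb Ef'^2,\qquad\mathrm{Ent}(e^f)\le\tfrac r2\,\mathbb E[f'^2e^f].$$

For $p\in[-1/\beta,1]$ let $w_p=\ell^p/\mathbb E[\ell^p|X]$. Then

$$\frac d{dp}\Big\{\frac1p\log\mathbb E[\ell^p|X]\Big\}=\frac{\mathrm{Ent}(w_p|X)}{p^2}\le\frac{r\gamma^2}2\,\mathbb E[\zeta^2w_p|X],$$

with the value at $p=0$ defined by continuity. Integrate over $p$ and use $s-\tilde s\le s\log(s/\tilde s)$:

$$s-\tilde s\le\frac{1+\beta}{2k}\;s\,\sup_p\mathbb E[\zeta^2w_p|X]. \tag{7.19}$$

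In particular, $\mathbb E(s-\tilde s)\le C/k$.

We also need a finer bound. Since $|p|\gamma\le C$, the function $\log w_p$ is $C$-Lipschitz in $y$, so (7.2) gives $w_p\le Ce^{C|y|}$. The Poincaré and Cauchy–Schwarz inequalities give $\mathrm{Var}(w_p|X)\le C\,\mathbb E[\zeta^4|X]^{1/2}$. Hence

$$\mathbb E[\zeta^2w_p|X]\le\mathbb E[\zeta^2|X]+C\,\mathbb E[\zeta^4|X]^{3/4}.$$

Insert this in (7.19). By Hölder's inequality, (7.18) and $\varepsilon\le C$,

$$\mathbb E(s-\tilde s)\le\frac{1+\beta}{2k}\Big\{\|\zeta\|_2^2+\|s-1\|_2\|\zeta\|_4^2+C\|s\|_4\|\zeta\|_4^3\Big\}\le\frac{1+\beta}{2k}\|\zeta\|_2^2+C\varepsilon^{5/2}. \tag{7.20}$$

*Step 4: a lower bound for $\mathbb E\,\Gamma(s)$.* The conditional Poincaré inequality gives

$$\|s-1\|_2^2=\varepsilon^2-\mathbb E\,\mathrm{Var}(g|X)\ge\varepsilon^2-rk^{-2}\|g'\|_2^2. \tag{7.21}$$

Since $\Gamma(1+t)=\int_0^twe^{-w}dw\ge t^2/2-|t|^3/3$, and $\|s-1\|_3\le\|g\|_4$, we get

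$$\mathbb E\,\Gamma(s)\ge\tfrac12\varepsilon^2-\tfrac12rk^{-2}\|g'\|_2^2-C\varepsilon^{5/2}. \tag{7.22}$$

*Step 5: conclusion.* If (7.17) is nonpositive, there is nothing to prove. Otherwise $\mathbb E\,\Gamma(s)\le C/k$. We have $\Gamma(1+t)\ge ct^2/(1+t^2)$ for $t\ge-1$, and $\|s\|_4\le C$. The Cauchy–Schwarz inequality therefore gives $\|s-1\|_2^4\le C/k$. Since $\|g'\|_2\le C$, (7.21) gives $\varepsilon\le Ck^{-1/4}$.

Combine (7.18), (7.20) and (7.22), recalling that $\beta=r/k$:

$$\mathbb E(s-\tilde s)-\mathbb E\,\Gamma(s)\le\varepsilon^2\Big(-\tfrac14k^{-1/10}+Ck^{-1}+Ck^{-1/8}\Big)+\frac{C\delta^2}k .$$

The bracket is negative for large $k$. Since $z\le C$, (7.17) is at most $\delta^2$. ∎

We now prove the theorem. Normalize $\hat\psi$ to lie in $\mathcal L_0$, and fix $\psi\in\mathcal L_0$. We use the first-order condition for a mixture likelihood, as in Lindsay [14]. The path $\log(e^{\hat\psi}+te^\psi)$, $t\ge0$, stays in $\mathcal L$. By (7.3), the derivative of $\log m(x)$ along it at $t=0$ is $z\{s_{\hat\psi}(x)-1\}$. Hence $\sum_i\{1-s_{\hat\psi}(x_i)\}\ge0$.

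Integrating out $\boldsymbol y$ now gives

$$B(\psi+e_n;\hat p_{\mathsf T})\le\int\sup_{\chi\in\mathcal L_0}\prod_iJ(x_i,\chi)\,d\boldsymbol x,\qquad J(x,\chi)=e^{1-s_\chi(x)}\int\kappa\,e^{\psi+e_n}q_\chi^{1+\beta}\,dy .$$

By (7.1), (7.2) and Lemma 7.5, $\int J(x,\chi)\,dx\le1+\delta^2+Cn^{-2}$ for $\chi\in\mathcal L_0$.

It remains to check the Lipschitz condition. Move χ along a segment in $\mathcal K$ whose velocity has norm η. By (7.2), the inner integral in $J$ is at most $\phi(x)e^{C(1+|x|)}$. By (7.3) and $1/\beta=k/r$, its derivative is at most $k\eta\,\phi(x)e^{C(1+|x|)}$ in absolute value, and that of $s_\chi(x)$ is at most $k\eta\,e^{C(1+|x|)}$. Since $e^{1-s_\chi}\le e$, Lemma 7.2 applies with $A=k$.

Lemma 7.1 gives the stated bound on $\rho_n(\hat p_{\mathsf T})$. Letting $n\to\infty$ and using Theorem 3.1 gives $\mathcal E\le\delta^2$. ∎

### 7.7 Proofs of Theorem 4.3 and Corollary 4.4

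If $j=k+O(k^{9/10})$, Stirling's formula gives $\log j!=k\log k-k+o(k)$. Hence

$$k\,\{t_j(\Theta)^2/j!\}^{1/k}\to e\,\mathrm{cap}(\Theta)^2. \tag{7.23}$$

Since $\mathcal E\le\limsup_n\rho_n(\hat p_{\mathsf T})\le\delta^2$, the upper bounds in Theorem 4.3 follow. For the lower bound we may assume that $\mathrm{cap}(\Theta)>0$ and $0\in\Theta$.

Let $j=\lceil k\rceil+1$, so that $v^{j-1}\ge1+\beta$. By the Hahn–Banach and Riesz theorems, there is a signed measure λ on Θ of total variation one that annihilates polynomials of degree below $j$ and has $\int\theta^jd\lambda=t_j(\Theta)$. Define $f_\pm$ by (7.10), and write $\|\cdot\|$ for the $L^2$ norm under $\mathbb E_0$. By (7.9), (7.10) and (7.23), for large $k$,

$$H_0(f)\ge(1-1/v)\|f\|^2,\qquad\|f\|^2\ge t_j(\Theta)^2/j!\ge e^{-2k\log k}. \tag{7.24}$$

Take $\epsilon=e^{-k^{2/3}}$ in the construction of Section 7.4. Put $\eta=\sqrt\epsilon$ and $\tilde g=g/\epsilon$. We compare $H_{\psi_t}(\tilde g)$ with $H_0(f)$.

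We have $0\le\psi_t(u)\le\epsilon e^{M|u|}$. Jensen's inequality gives $0\le-\log N_{\psi_t}(x)\le C\epsilon e^{M|x|}/\beta$, and Lemma 2.1 gives $0\le\Phi(\psi_t)\le\log\mathbb E_0e^{\psi_t}\le C\epsilon$. On the box $R=\{|x|,|y|\le k^{3/5}\}$ we therefore have, uniformly in $t$,

$$\frac{m_{\psi_t}(x)\,q_{\psi_t}(y|x)}{\phi(x)\,\phi_r(y)}=1+O(\eta),\qquad\tilde g=f\cdot\{1+O(\eta)\}.$$

By (7.2) and (7.24), the integral of $e^{C(1+|x|+|y|)}$ over $R^c$ under either law is at most $e^{-ck^{6/5}}\le\eta^2\|f\|^2$. Since $|\tilde g|\le|f|\le e^{M|u|}$ and $\mathbb E_0f=0$,

$$\mathrm{Var}_{\psi_t}(\tilde g)\le(1+C\eta)\|f\|^2=(1+C\eta)\,\mathrm{Var}_0(f).$$

Next let $b(x)=\mathbb E_{\psi_t}[\tilde g|X=x]$, so that $|b(x)|\le Ce^{M|x|}$. Then

$$\{\mathbb E_{\psi_t}\mathrm{Var}_{\psi_t}(\tilde g|X)\}^{1/2}\ge(1-C\eta)\,\|(\tilde g-b)\mathbf 1_R\|\ge(1-C\eta)\,\{\|f-b\|-C\eta\|f\|\}.$$

Moreover $\|f-b\|^2\ge\mathbb E_0\mathrm{Var}_0(f|X)$, because $b$ depends only on $X$. These estimates give

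$$H_{\psi_t}(\tilde g)\ge H_0(f)-C\eta\|f\|^2.$$

Since $1-1/v\sim r/k^2$ and $\eta=o(k^{-2})$, (7.7) and (7.24) yield, for large $k$,

$$\mathcal E\ge\Delta\ge\frac{\epsilon^2(1-1/v)}{16\beta}\,\|f\|^2\ge e^{-3k^{2/3}}\,\frac{t_j(\Theta)^2}{j!}.$$

By (7.23), this proves Theorem 4.3.

In Corollary 4.4 we have $k\sim a\log n/\log\log n$, so $k\log k\sim a\log n$. Theorems 3.1 and 4.3 give $\rho_n^*\ge\mathcal E=n^{-a+o(1)}$. Theorem 4.2 and (7.23) give $\rho_n(\hat p_{\mathsf T})\le n^{-a+o(1)}+n^{-1+o(1)}$. ∎
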